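\documentclass[11pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pay}[1]{\underline{\Pi}^{(#1)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pmax}{P_{\max}}

\begin{document}

\title{State Information in Bayesian Games Against an Opponent Who Knows the State Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper who sees the i.i.d.\ states of a finite repeated zero-sum game in advance sends a private message of limited rate to one player. Cuff (2009) gave a lower bound on the resulting value. We improve that bound in the case where the opponent also knows the whole state sequence. The new scheme hides a description of future states inside the instructions for the current actions, and the player extracts it once the current states are revealed. In every game its rate is at most twice the optimal rate, whereas the earlier bound can be off by an arbitrarily large factor.

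Among protocols in which only the helper randomizes and the player ignores the opponent's actions, the new bound is exact for every game and every rate. With no restriction on protocols, it is exact in two examples. One is Cuff's erasure game with infinite penalty, whose value at rate $R$ is $\frac34\min\{1,R/h(1/4)\}$. The other is the full-information payoff in a family of games where layered encodings need almost twice the optimal rate. The unrestricted tradeoff for general games remains open.
\end{abstract}

\section{Introduction}
\label{section introduction}

A player in a Bayesian game wants to act on information about the state without becoming predictable. If that information arrives over a link of limited rate, the message has to supply two things: correlation with the state, and randomness that the opponent cannot foresee. What is the least rate that supplies enough of both?

Cuff \cite{Cuff2009} posed this question in the following form. The states $S_1,\dots,S_n$ are i.i.d.\ according to a distribution $p_S$ of full support. In iteration $t$, Players A and B simultaneously choose $A_t$ and $B_t$, and Player A receives $\Pi(A_t,B_t,S_t)$ from Player B. The alphabets $\mathcal S,\mathcal A,\mathcal B$ are finite. Payoffs are real, except that an action may be \emph{forbidden} in a state, meaning that it pays $-\infty$ against every $b$. We assume that some action $e$ is never forbidden.

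A \emph{protocol} of rate $R$ consists of an encoder $p(m|s^n)$ with at most $2^{nR}$ messages, used by the helper, and a strategy $p(a_t|m,s^{t-1},a^{t-1},b^{t-1})$ for Player A. Of the two cases treated in \cite{Cuff2009}, we study the one in which Player B knows the state sequence. He also knows the protocol, but not the message, and uses a strategy $p(b_t|s^n,a^{t-1},b^{t-1})$. The protocol \emph{guarantees} $P$ if the expected average payoff is at least $P$ against every such strategy. A pair $(R,P)$ is \emph{achievable} if for every $\epsilon>0$ some protocol of rate $R+\epsilon$ guarantees $P-\epsilon$. The least such $R$ is $R^*(P)$. The largest achievable payoff is $\Pmax$, the value of the game when both players know $S$.

Three properties of Player A's strategy will be needed. A protocol is \emph{autonomous} if that strategy ignores $b^{t-1}$, and \emph{open-loop} if it ignores both $b^{t-1}$ and $s^{t-1}$. It is \emph{pure} if that strategy is deterministic, in which case the helper may still randomize. All the schemes in \cite{Cuff2009}, with any number of layers, are open-loop.

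Logarithms are in base two, $h$ is the binary entropy function, and auxiliary random variables are finite. The payoff against an opponent who observes $Z$ is
\[
\pay{Z}\triangleq\min_{b(\cdot)}\E\,\Pi(A,b(Z),S).
\]
With its boundary points included, the bound of \cite[Theorem 5.1]{Cuff2009} for our case reads $R^*\le R_C$, where
\begin{equation}
R_C(P)\triangleq\min\,[\,I(U;S)+\alpha I(U;A|S)\,].
\label{eq cuff}
\end{equation}
The minimum is over Markov chains $S-U-A$ and $\alpha\in[0,1]$ with $\alpha\pay{S}+(1-\alpha)\pay{S,U}\ge P$. That paper asks whether the bound is tight, whether layered encodings improve it, and what the value of its erasure game is at rates below $h(1/4)$.

The closest later work concerns channel synthesis \cite{Cuff2013} and secrecy with causal disclosure \cite{Schieler2014}. Schieler and Cuff \cite{Schieler2014} solve a related problem, in which the message is public and a secret key is shared, with a code of two layers. One layer, $W$, is conceded to the opponent, and the other, $U$, is protected. Adapted to the present problem, their construction leads to the rate
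\begin{equation}
R_L(P)\triangleq\min\,[\,I(W;S)+I(U;S,A|W)\,],
\label{eq layered}
\end{equation}
where $S-(U,W)-A$ and $\pay{S,W}\ge P$. We treat this rate as the benchmark. If $W$ reveals $U$ with probability $1-\alpha$ and is blank otherwise, then (\ref{eq layered}) becomes (\ref{eq cuff}), so $R_L\le R_C$.

Carath\'eodory's theorem bounds the alphabets in both minimizations. In (\ref{eq cuff}), reduce $U$ while preserving $p_{S,A}$, $H(S|U)$, $H(A|U)$, and $\pay{S,U}$. In (\ref{eq layered}), first reduce $U$ for each $w$ while preserving $p(s,a|w)$ and $H(S,A|U,W=w)$, and then reduce $W$ while preserving $p_S$, the rate, and the payoff. Hence both minima are attained and are lower semicontinuous in $P$.

Our main result, Theorem \ref{theorem main}, improves on (\ref{eq layered}) by means of a third variable $V$. Player B knows $V$ in advance, while Player A decodes it afterwards from the revealed states. The resulting rate is at most $2R^*$ in every game (Theorem \ref{theorem two}), and it is exactly optimal among pure autonomous protocols (Theorem \ref{theorem pure}). The three questions of \cite{Cuff2009} are answered along the way. The ratio $R_C/R^*$ is unbounded (Proposition \ref{proposition unbounded}). Layers help, but in general no number of them is optimal (Theorem \ref{theorem separation}). The value of the erasure game, with its penalty taken to be infinite, is linear in the rate up to $h(1/4)$ (Theorem \ref{theorem erasure}).

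Several ingredients come from earlier work. Soft covering and the likelihood encoder are from \cite{Wyner1975} and \cite{Cuff2013}. Bounding a payoff by the entropy of an action given the opponent's information is the method of \cite{Neyman2000} and \cite{Gossner2002}; see also \cite{Valizadeh2017}. Actions that carry a description of the next block of states appear in cooperative settings in \cite{Gossner2006} and \cite{CuffZhao2011}. Recovering data from an encoder's free choices is known as bits-back coding \cite{Hinton1993}, and Venkataramanan and Pradhan \cite{Venkataramanan2011} use past source symbols in a similar way for multiple descriptions. What is added here is the use of these devices against an opponent who can himself read the embedded data, together with the converses.

\section{Example - Value of the Erasure Game}
\label{section erasure}

In the erasure game of \cite{Cuff2009}, $S$ is a fair bit, $\mathcal A=\{0,e,1\}$, and $\mathcal B=\{0,1\}$. The action $A=1-S$ is forbidden. The remaining payoffs are
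\[
\begin{array}{c|cc}
 & B=S & B\ne S\\ \hline
A=S & 3 & 0\\
A=e & 0 & 1
\end{array}
\]
If Player B assigns probability $x$ to $A=S$, he can hold the payoff to $\min\{3x,1-x\}$. Thus $\Pmax=3/4$. Put $c=\frac{3/4}{h(1/4)}$. By strict concavity of $h$,
\begin{equation}
\min\{3x,1-x\}\le c\,h(x),
\label{eq tent}
\end{equation}
with equality only for $x\in\{0,1/4,1\}$.

There is an obstacle to turning (\ref{eq tent}) into a converse. Player B's best reply depends on future states, and Player A sees that reply. Player A may therefore learn more about the states than the helper sent. In this game a little noise in Player B's actions makes the extra information useless.

\begin{theorem}[Erasure game]
\label{theorem erasure}
In the erasure game with penalty $-\infty$, the largest payoff achievable at rate $R$, over all protocols, is
\[
\frac34\min\left\{1,\frac{R}{h(1/4)}\right\}.
\]
Moreover, $R_C(P)>R^*(P)$ for all $0<P<3/4$.
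\end{theorem}

\begin{IEEEproof}
For achievability, let $W$ be a bit independent of $S$ with $\Pr(W=1)=\gamma$. If $W=0$, let $U=A=e$. If $W=1$, let $U$ equal $S$ or $e$ with equal probability, and then let $A$ equal $U$ or $e$ with equal probability. This gives $\pay{S,W}=3\gamma/4$, $I(W;S)=0$, and $I(U;S,A|W)=\gamma h(1/4)$. Now apply Theorem \ref{theorem main} below with $V$ constant. This is time-sharing between silence and the scheme that \cite{Cuff2009} uses at rate $h(1/4)$.

For the converse, fix a protocol of rate $R$ with a finite guarantee, and fix $q\in(0,1/2)$. Write $F_t=(A^{t-1},B^{t-1})$. Define Player B's strategy recursively. He computes $x_t=\Pr(A_t=S_t|S^n,F_t)$, plays a best reply with probability $1-q$, and plays the other action with probability $q$. Since $A_t\in\{S_t,e\}$ almost surely, (\ref{eq tent}) bounds the expected payoff in iteration $t$ by $c\,H(A_t|S^n,F_t)+3q$. Furthermore,
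\begin{align}
H(A_t|S^n,F_t)&=I(M;A_t|S^n,F_t)\nonumber\\
&\quad+H(A_t|M,S^{t-1},F_t).
\label{eq split}
\end{align}
By the chain rule, the first terms sum over $t$ to at most $H(M|S^n)$.

Let $\mathcal D_t$ be the event that $(M,S^{t-1})$ determines $S_t$. We claim that $A_t=e$ outside $\mathcal D_t$. Take a history $(m,s^{t-1},f_t)$ of positive probability outside $\mathcal D_t$. For each $\sigma\in\{0,1\}$, the sequence $s^{t-1}$ has an extension $s^n$ with $s_t=\sigma$ and $p(m,s^n)>0$. The probability of $f_t$ given $(m,s^n)$ is a product of factors from the two strategies. Player A's factors do not depend on the extension, so they are positive. Player B's factors are at least $q$. Both values of $S_t$ therefore remain possible given the history, and Player A must play $e$.

On $\mathcal D_t$ he has only two permitted actions. Hence the second term of (\ref{eq split}) is at most
\[
\Pr(\mathcal D_t)\le 1-H(S_t|M,S^{t-1}),
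\]
and these bounds sum to $I(M;S^n)$. The average payoff is thus at most $cH(M)/n+3q\le cR+3q$. Let $q\to0$.

Finally, suppose that $(U,\alpha)$ attains $R_C(P)=P/c$ with $0<P<3/4$. Let $W$ reveal $U$ with probability $1-\alpha$ and be blank otherwise. Then equality holds throughout
\begin{align*}
P\le\pay{S,W}&\le c\,H(A|S,W)\\
&=c\,[\alpha I(U;A|S)+H(A|U)]\\
&\le c\,[\alpha I(U;A|S)+I(U;S)].
\end{align*}
Equality in the last step forces every value $u$ to be of one of two kinds. Either it determines $S$ and plays $A=S$ with probability $1/2$, or it leaves $S$ uniform and plays $e$. The first kind has the same probability $\beta$ in both states, and $\beta>0$ because $P>0$. Since (\ref{eq tent}) is strict at $x=1/2$, we must have $\alpha=1$. Equality in (\ref{eq tent}) then requires $\beta/2=1/4$. This gives $P=3/4$, a contradiction.
\end{IEEEproof}

\section{Shortcomings of Layered Encoding}
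\label{section shortcomings}

In the erasure game, (\ref{eq cuff}) fails only for lack of time-sharing. The next example shows a larger failure at $P=\Pmax$, where time-sharing cannot help.

\begin{proposition}
\label{proposition unbounded}
For each $N\ge2$ there is a game with finite payoffs in which $R_L(\Pmax)\le 3/N$ and $R_C(\Pmax)\ge(\log N)/(2N)$.
\end{proposition}

\begin{IEEEproof}
The state has independent components: $X$ uniform on $[N]=\{1,\dots,N\}$, a bit $E$ with $\Pr(E=1)=1/L$, and fair bits $C_1,\dots,C_L$. Player A chooses $(j,i,c)\in[N]\times[L]\times\{0,1\}$, and Player B chooses $b\in[L]$. The payoff is
\[
\mathbf 1\{j\ne X\}+E\cdot\mathbf 1\{c=C_i,\ b\ne i\}.
\]
A mixed action is optimal in a state exactly when $j\ne X$ surely and, if $E=1$, the index $i$ is uniform and $c=C_i$ surely.

Take such a mixed action with first coordinate $J$ uniform on $[N]\setminus\{X\}$, drawn independently of $i$, and with $(i,c)$ constant when $E=0$. With $W=(J,E)$ and $U=A$, the rate in (\ref{eq layered}) is
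\[
\log\frac{N}{N-1}+h(1/L)+\frac{1+\log L}{L}.
\]
This is at most $3/N$ for large $L$.

Now take $(U,\alpha)$ feasible for $R_C(\Pmax)$. If $\alpha<1$, then $\pay{S,U}=\Pmax$, so $p(a|u)$ is optimal in every state compatible with $u$. Thus $U$ determines $C_1,\dots,C_L$ when $E=1$, and $I(U;S)\ge1$.

If $\alpha=1$, the rate is $r=I(U;S,A)$. Let $\Sigma_u$ be the support of the first coordinate $J$ of $A$ given $U=u$. Then
\begin{align*}
r\ge I(U;J)&\ge\E\log\frac1{p_J(\Sigma_U)}\\
&\ge\sum_j p_J(j)\Pr(j\notin\Sigma_U),
\end{align*}
so some $j$ has $\Pr(j\notin\Sigma_U)\le r$. Given $X=j$, the same event has probability one. Therefore
\[
r\ge I(U;X)\ge\frac1N D(p_{U|X=j}\|p_U)\ge\frac1N\log\frac1r .
\]
Whether $r\ge N^{-1/2}$ or $r<N^{-1/2}$, it follows that $r\ge(\log N)/(2N)$.
\end{IEEEproof}

A second layer can therefore help a great deal. However, there are games in which no number of layers is enough.

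Fix $k\ge2$, and let $\mathcal F=\{0,1\}^k$ with addition modulo two. In the game $G_k$ the state is $S=(X,D_1,\dots,D_k,C)$. Its components are independent and uniform, with $X,D_i\in\mathcal F$ and with $C$ a table $[k]\times\mathcal F\to\{0,1\}$. Player A chooses
\[
(x,i,y,c)\in\mathcal F\times[k]\times\mathcal F\times\{0,1\}.
\]
This action is \emph{valid} if $x=X$ and $c=C(i,y)$. Player B chooses a function $b:\mathcal F\to[k]$. The payoff is one if the action is valid and $b(y+D_i)\ne i$, and it is zero otherwise.

In any state, Player B can hold a mixed action to $(1-1/k)\Pr(\text{valid})$. Thus $\Pmax=1-1/k$. A mixed action is optimal exactly when it is surely valid and $i$ is uniform and independent of $y+D_i$.

The quantity $y+D_i$ need not be secret, so the helper can use it to store something that Player B already knows. The helper sends $X_1$. For each $t$ he also draws a fresh uniform index $I_t$ and sends
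\begin{equation}
I_t,\quad Y_t=X_{t+1}+D_{I_t,t},\quad C_t(I_t,Y_t),
\label{eq toy}
\end{equation}
where $X_{n+1}=0$. After iteration $t$, Player A sees $D_{I_t,t}$ and recovers $X_{t+1}$, just in time to use it. The $k$ bits of $Y_t$ are used twice. An open-loop protocol cannot do this. To prove that it has no substitute, we need to pass from optimal to nearly optimal play.

\begin{lemma}
\label{lemma compact}
Let $f$ and $g\ge0$ be continuous on a compact set, with $f\ge0$ wherever $g=0$. If random points $Q_j$ satisfy $\E g(Q_j)\to0$, then $\liminf\E f(Q_j)\ge0$.
\end{lemma}

\begin{IEEEproof}
For each $\eta>0$, the function $g$ is bounded away from zero on the compact set $\{f\le-\eta\}$. The probability of that set therefore tends to zero, and $f$ is bounded.
\end{IEEEproof}

\begin{theorem}[Layers do not suffice]
\label{theorem separation}
In $G_k$, the payoff $\Pmax$ is achievable at rate $k+1+\log k$. Open-loop protocols achieve it only at rates $R\ge 2k^2/(k+1)>2k-2$.
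\end{theorem}

\begin{IEEEproof}
The first claim follows from (\ref{eq toy}). For the second, we begin with two facts about distributions $Q$ of $(S,A)$. Write $\Delta=D(Q_S\|p_S)$.

Suppose that $S$ and $A$ are independent under $Q$, that $A$ is surely valid, and that $A$ takes $N$ values. These values fix $X$ and $N$ distinct entries of $C$. Thus $\Delta\ge k+N$, while $H(A)\le\log N$. Since $\log N\le N-1$ and $\log N\le\log k+N/k$,
\begin{align}
H(A)&\le\Delta-k-1,\label{eq product one}\\
H(A)&\le\Delta/k+\log k-1.\label{eq product two}
\end{align}

Suppose instead that $Q(a|s)$ is optimal for every $s$ in the support of $Q_S$. Let $I$ and $Y$ be the middle coordinates of $A$, let $Z=Y+D_I$, and let $D=(D_1,\dots,D_k)$. Then $I$ is uniform and independent of $(S,Z)$, so
\begin{align*}
H(A)&\ge H(X)+\log k+\frac1k\sum_iH(Z+D_i|X)\\
&\ge H(X)+\log k+\frac1k\,[H(D|X)-k].
\end{align*}
The second step holds because $D$ is determined by the $k$ sums together with $Z$, and $H(Z)\le k$. Also,
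\[
\Delta\ge[k-H(X)]+\frac1k\,[k^2-H(D|X)].
\]
Adding the two bounds gives
\begin{equation}
\Delta+H(A)\ge2k-1+\log k.
\label{eq optimal}
\end{equation}

Now take open-loop protocols whose rates tend to $R$ and whose guarantees tend to $\Pmax$. Let $W'_t=(A^{t-1},S_{t+1}^n)$. The differences $H(A_t,W'_t)-H(S_t,W'_t)$ telescope to $H(A^n)-H(S^n)$, as in Csisz\'ar's sum identity. Hence
\begin{equation}
H(A^n)=\sum_t\,[\,I(W'_t;S_t)+H(A_t|W'_t)\,].
\label{eq telescope}
\end{equation}
Player B knows $(S_t,W'_t)$, and his actions do not affect $A^n$. Let $Q$ be the distribution of $(S_t,A_t)$ given $W'_t$, with $t$ uniform. Then $g(Q)=\Pmax-\pay{S}$, computed under $Q$, has vanishing expectation. By Lemma \ref{lemma compact}, (\ref{eq optimal}), and (\ref{eq telescope}),
\[
H(A^n)/n\ge2k-1+\log k-o(1).
\]

Given $M$, the variables $S_t$ and $A_t$ are independent, and the average probability of an invalid action vanishes. Also, $\sum_tI(M;S_t)\le H(M)$. By Lemma \ref{lemma compact} and (\ref{eq product two}),
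\[
\frac1n\sum_tH(A_t|M)\le R/k+\log k-1+o(1).
\]
Since $H(M)\ge H(A^n)-\sum_tH(A_t|M)$, we obtain $R\ge2k-R/k$.
\end{IEEEproof}

\section{Getting Bits Back from Past States}
\label{section main}

The idea behind (\ref{eq toy}) works in any game. Divide time into blocks. In each block, Player A needs a sequence $W^n$ that is conceded to the opponent and costs rate $I(W;S)$. The helper encodes part of the \emph{next} block's description into a sequence $V^n$, which is correlated with the current $S^n$ and $W^n$. He does not send $V^n$. He sends a sequence $U^n$ at rate $I(U;S,V,A|W)$, which makes the actions look memoryless even to an opponent who knows $(S^n,V^n,W^n)$.

At the end of the block, Player A knows $(S^n,W^n,U^n)$. He treats $U^n$ as the output of a channel with input $V^n$ and recovers up to $I(U;V|S,W)$ bits per iteration. These bits are not secret, so they are used only for the conceded layer. The net rate is
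\begin{equation}
I(U;S,V,A|W)+\big(I(W;S)-I(U;V|S,W)\big)^+.
\label{eq net}
\end{equation}
By the chain rule, this is the larger of the two rates in the following theorem.

\begin{theorem}[Improved lower bound on the rate-value tradeoff]
\label{theorem main}
If Player B knows the state sequence, then $(R,P)$ is achievable whenever there is a distribution $p_S\,p_{U,V,W|S}\,p_{A|U,W}$ such that
\begin{align}
P&\le\pay{S,V,W},\label{eq main payoff}\\
R&\ge I(U,W;S)+I(U;A|S,V,W),\label{eq main one}\\
R&\ge I(U;S,V,A|W).\label{eq main two}
\end{align}
The protocols are autonomous. They are pure if $A$ is a function of $(U,W)$, and they are open-loop if $V$ is constant.
\end{theorem}

With $V$ constant, the theorem gives $R_L$ and hence contains (\ref{eq cuff}). In $G_k$, take $W=X$, take $V$ and $I$ uniform and independent of each other and of $S$, and take
\[
U=A=(X,I,V+D_I,C(I,V+D_I)).
\]
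Both rates then equal $k+1+\log k$, so the improvement over $R_L$ approaches a factor of two.

The proof uses the conditional form of the soft covering lemma \cite{Wyner1975,Cuff2013}, whose short proof we recall. We write $\|\cdot\|$ for total variation and $p^n$ for i.i.d.\ or memoryless extensions of $p$.

\begin{lemma}
\label{lemma cover}
Fix $p_{W,U,Y}$ and $r>I(U;Y|W)$. For each $w^n$, draw $2^{\lceil nr\rceil}$ codewords $u^n(w^n,i)$ independently from $p^n(\cdot|w^n)$. Let $Q$ be the distribution under which $W^n$ is i.i.d., the index $I$ is uniform and independent of $W^n$, $U^n=u^n(W^n,I)$, and $Y^n\sim p^n(\cdot|U^n,W^n)$. Then $\E\|Q_{W^n,Y^n}-p^n\|\to0$.
\end{lemma}

\begin{IEEEproof}
Choose $r'$ with $I(U;Y|W)<r'<r$. The quantity $Q(y^n|w^n)$ is an average of independent terms with mean $p^n(y^n|w^n)$. Replace by zero every term that exceeds $2^{nr'}p^n(y^n|w^n)$. By the law of large numbers, the expected total mass removed tends to zero. What remains has standard deviation at most $2^{-n(r-r')/2}p^n(y^n|w^n)$. Sum over $y^n$ and average over $w^n$.
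\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{theorem main}]
Write $Z=(S,V,W)$. Fix $\eta>0$ and put
\begin{align*}
r_U&=I(U;S,V,A|W)+\eta,\\
r_W&=I(W;S)+\eta,\\
r_V&=\min\{r_W,\,(I(U;V|S,W)-\eta)^+\}.
\end{align*}
We use $L$ blocks of length $n$, with $L$ fixed as $n\to\infty$. Boldface letters denote blocks. A sequence is \emph{typical} if the frequency of every symbol is within a factor $1\pm\delta$ of its probability. In particular, symbols of probability zero do not occur in it. Conditional distributions given null events are chosen arbitrarily.

\emph{The protected layer.}
Apply Lemma \ref{lemma cover} with $Y=(S,V,A)$ and $r=r_U$. The average of $Q_{Z^n,U^n}$ over codebooks is i.i.d. We can therefore fix codebooks such that $\|Q_{Z^n,A^n}-p^n\|\to0$ and $(Z^n,U^n)$ is typical with $Q$-probability tending to one.

Given $z^n$, the helper will draw an index from $Q(i|z^n)$. Player A will pass $u^n(w^n,i)$ and $w^n$ through the memoryless channel $p_{A|U,W}$. Because $(S,V)-(U,W)-A$ is a Markov chain, this reproduces $Q(i,a^n|z^n)$. Let $\Gamma(a^n|z^n)$ be the resulting channel, and let
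\[
d(z^n)=\|\Gamma(\cdot|z^n)-p^n(\cdot|z^n)\|.
\]
If the distribution of the input $Z^n$ is within $o(1)$ of $p^n$, then the joint distribution of $(Z^n,U^n,A^n)$ is within $o(1)$ of $Q$. In that case,
\begin{equation}
\E\,d(Z^n)\to0,\quad\Pr\{(Z^n,U^n)\text{ typical}\}\to1.
\label{eq synthesis}
\end{equation}

\emph{The conceded layer.}
For each block $\ell$, draw an independent codebook of $2^{\lceil nr_W\rceil}$ sequences $w^n_\ell(j)$ from $p_W^n$. The helper chooses $J_\ell=j$ with probability proportional to $p^n(\mathbf S_\ell|w^n_\ell(j))$ and sets $\mathbf W_\ell=w^n_\ell(J_\ell)$. By Lemma \ref{lemma cover} with trivial conditioning, the distribution of $(\mathbf S_\ell,\mathbf W_\ell)$, averaged over this codebook, is within $o(1)$ of i.i.d. Let $K_\ell$ be the first $\lfloor nr_V\rfloor$ bits of $J_\ell$, and let $K_{L+1}$ be the zero string.

\emph{The embedded bits.}
For each $\ell$, each $(s^n,w^n)$, and each string $\kappa$ of $\lfloor nr_V\rfloor$ bits, independently draw $v^n_\ell(s^n,w^n,\kappa)$ from $p^n(\cdot|s^n,w^n)$. The helper sets
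\[
\mathbf V_\ell=v^n_\ell(\mathbf S_\ell,\mathbf W_\ell,K_{\ell+1}).
\]
He then draws $I_\ell$ from $Q(\cdot|\mathbf Z_\ell)$ with fresh randomness and sets $\mathbf U_\ell=u^n(\mathbf W_\ell,I_\ell)$.

The $V$-codebook of block $\ell$ is independent of $(\mathbf S_\ell,\mathbf W_\ell,K_{\ell+1})$. Averaged over codebooks, $\mathbf Z_\ell$ is thus within $o(1)$ of i.i.d., and (\ref{eq synthesis}) applies. Moreover, given $(\mathbf S_\ell,\mathbf W_\ell,K_{\ell+1})$, each codeword $v^n_\ell(\mathbf S_\ell,\mathbf W_\ell,\kappa)$ with $\kappa\ne K_{\ell+1}$ is independent of $\mathbf U_\ell$. By the joint typicality lemma \cite[Ch.~2]{ElGamal2011}, for small $\delta$ such a codeword is jointly typical with $(\mathbf S_\ell,\mathbf W_\ell,\mathbf U_\ell)$ with probability at most $2^{-n(I(U;V|S,W)-\eta/2)}$.

Call it a \emph{failure} if, in some block, $(\mathbf Z_\ell,\mathbf U_\ell)$ is atypical or a wrong string $\kappa$ passes this test. If $r_V=0$, there are no wrong strings. By the union bound, the probability of failure vanishes. We now fix codebooks for which
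\[
\epsilon_n\triangleq\Pr(\text{failure})+\sum_\ell\E\,d(\mathbf Z_\ell)\to0.
\]

\emph{Message and play.}
The helper can detect a failure before play begins. In that case he sends a flag, and Player A plays $e$ throughout. Otherwise he sends $K_1$, the bits of each $J_\ell$ outside $K_\ell$, and every $I_\ell$. The rate tends to $r_U+r_W-r_V+r_V/L$, which exceeds (\ref{eq net}) by at most $3\eta+r_V/L$.

If Player A knows $K_\ell$ at the start of block $\ell$, then he knows $\mathbf W_\ell$ and $\mathbf U_\ell$ and plays accordingly. At the end of the block he has seen $\mathbf S_\ell$, and the typicality test gives him $K_{\ell+1}$. By induction he decodes every block correctly. By typicality, he produces only pairs with $p(s,a)>0$, and (\ref{eq main payoff}) shows that none of these is forbidden.

\emph{Payoff.}
Since forbidden actions never occur, we may replace $-\infty$ by zero in $\Pi$. Consider the ideal process in which Player A uses $(\mathbf U_\ell,\mathbf W_\ell)$ even after a failure. Against any strategy, this changes the expected payoff of each iteration by $O(\epsilon_n)$.

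In the ideal process, given $\mathbf Z_1,\dots,\mathbf Z_L$, the action blocks are independent with distributions $\Gamma(\cdot|\mathbf Z_\ell)$, whatever Player B does. Replacing these by $p^n(\cdot|\mathbf Z_\ell)$ costs another $O(\epsilon_n)$ per iteration. All actions are now conditionally independent. Even if Player B is told every $\mathbf Z_\ell$, the conditional expected payoff in an iteration with $Z=z=(s,v,w)$ is at least
\[
\phi(z)=\min_b\sum_ap(a|z)\Pi(a,b,s).
\]
The average of $\phi$ over a typical block is at least $\pay{S,V,W}-O(\delta)$. The protocol thus guarantees $P-O(\delta)-O(\epsilon_n)$. Taking $\eta$ and $\delta$ small, $L$ large, and then $n$ large completes the proof.
\end{IEEEproof}

\section{How Close the Bound Comes}
\label{section converse}

The converses of this section come from one lemma. Its last term measures what Player B's own actions tell Player A about future states.

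\begin{lemma}
\label{lemma converse}
Fix any protocol of rate $R$ and any strategy of Player B. Let $T$ be uniform on $[n]$ and independent of the play. Put $(S,A,B)=(S_T,A_T,B_T)$ and
\begin{gather*}
U=M,\qquad V=S_{T+1}^n,\\
W=(T,S^{T-1},A^{T-1},B^{T-1}).
\end{gather*}
Then $S\sim p_S$, the chain $(S,V)-(U,W)-A$ is Markov, and
\begin{align}
R&\ge I(U;S,A|W),\label{eq converse two}\\
R&\ge I(U,W;S)+I(U;A|S,V,W)\nonumber\\
&\quad-I(B;V|U,W,S).\label{eq converse one}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $V_t=S_{t+1}^n$ and $W_t=(S^{t-1},A^{t-1},B^{t-1})$. Given $(M,W_t)$, the action $A_t$ is independent of $(S_t,V_t,B_t)$. This gives the Markov chain. Inequality (\ref{eq converse two}) follows from
\[
nR\ge I(M;S^n,A^n,B^n)\ge\sum_tI(M;S_t,A_t|W_t).
\]

Let $g_t=H(S_t^n|M,W_t)$, with $g_{n+1}=0$. The same conditional independence gives
\[
g_t-g_{t+1}=H(S_t|M,W_t)+I(B_t;V_t|M,W_t,S_t).
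\]
Summing over $t$, we get
\[
I(M;S^n)/n=I(U,W;S)-I(B;V|U,W,S).
\]
Also,
\begin{align*}
H(M|S^n)&\ge I(M;A^n,B^n|S^n)\\
&\ge n\,I(U;A|S,V,W).
\end{align*}
Since $nR\ge I(M;S^n)+H(M|S^n)$, (\ref{eq converse one}) follows.
\end{IEEEproof}

There are three ways to control the last term of (\ref{eq converse one}). The first is for Player B to ignore the future.

\begin{theorem}[Factor two for all protocols]
\label{theorem two}
For every game and every $P\le\Pmax$,
\[
R^*(P)\le R_L(P)\le2R^*(P).
\]
In particular, the least rate in Theorem \ref{theorem main} is at most $2R^*(P)$. For $R_L$ the constant two is best possible, and for $R_C$ no constant suffices.
\end{theorem}

\begin{IEEEproof}
The first inequality is Theorem \ref{theorem main} with $V$ constant. For the second, take a protocol of rate $R$ that guarantees $P$. Recursively, let $B_t$ be a best reply to the distribution of $A_t$ given $(S_t,W_t)$. The resulting payoff is $\pay{S,W}$, so $\pay{S,W}\ge P$. Since $B$ is a function of $(S,W)$, (\ref{eq converse one}) gives $R\ge I(W;S)$. Adding (\ref{eq converse two}) gives $R_L(P)\le2R$, and lower semicontinuity extends this to achievable pairs. The last sentence of the theorem follows from Theorem \ref{theorem separation} and Proposition \ref{proposition unbounded}.
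\end{IEEEproof}

The second way applies when Player A does not watch his opponent. The third is for Player B to use his knowledge of the future only rarely.

\begin{proposition}
\label{proposition outer}
Suppose that a protocol of rate $R$ guarantees $P$.

(a) If it is autonomous, there are variables $(S,V)-(U,W)-A$ satisfying (\ref{eq main payoff}), (\ref{eq main one}), and (\ref{eq converse two}).

(b) If $P=\Pmax-\epsilon$ with $0<\epsilon<1$, the same holds without autonomy, with $\Pmax-\sqrt\epsilon$ in place of $P$ and $R+\sqrt\epsilon\log|\mathcal B|$ in place of $R$.

In both cases, $A$ is a function of $(U,W)$ if the protocol is pure.
\end{proposition}

\begin{IEEEproof}
For (a), apply Lemma \ref{lemma converse} with a constant strategy for Player B. The last term of (\ref{eq converse one}) is zero. The distribution of $(M,S^n,A^n)$ is the same under all his strategies, so he can attain the payoff $\pay{S,V,W}$. This gives (\ref{eq main payoff}).

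For (b), put $q=\sqrt\epsilon$. In each iteration Player B tosses a fresh coin. With probability $1-q$ he plays a minimax mixed action for the state $S_t$. With probability $q$ he plays a best reply to the distribution of $A_t$ given $(S_t,V_t,W_t)$, defined recursively. Then
\[
\Pmax-\epsilon\le(1-q)\Pmax+q\,\pay{S,V,W}.
\]
The coin is independent of $(U,V,W,S)$, so conditioning on it shows that $I(B;V|U,W,S)\le q\log|\mathcal B|$. Now apply Lemma \ref{lemma converse}. The final assertion follows from the definitions of $U$ and $W$.
\end{IEEEproof}

For autonomous protocols, the necessary and the sufficient conditions thus differ only in the term $I(U;V|S,A,W)$ that separates (\ref{eq main two}) from (\ref{eq converse two}). When the helper does all the randomizing, this gap closes.

\begin{theorem}[Exact tradeoff for pure protocols]
\label{theorem pure}
In every game, $(R,P)$ is achievable by pure autonomous protocols if and only if some $p_{V,W,A|S}$ satisfies $P\le\pay{S,V,W}$ and
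\begin{equation}
R\ge H(A|W)+\big(I(W;S)-I(A;V|S,W)\big)^+.
\label{eq pure}
\end{equation}
It suffices to take $|\mathcal V|\le|\mathcal A|+2$ and $|\mathcal W|\le|\mathcal S|+3$. In addition:

(i) The same condition characterizes all pure protocols, autonomous or not, when $P=\Pmax$.

(ii) It characterizes all pure protocols for every $P$ if the expected payoff must be guaranteed in each iteration separately.

(iii) With $V$ constant, it characterizes pure open-loop protocols.
\end{theorem}

\begin{IEEEproof}
Achievability is Theorem \ref{theorem main} with $U=A$, for which (\ref{eq net}) becomes the right side of (\ref{eq pure}).

For the alphabet sizes, use Carath\'eodory's theorem. For each $(s,w)$, reduce $V$ while preserving $p(a|s,w)$, $H(A|V,S=s,W=w)$, and the conditional payoff. Then reduce $W$ while preserving $p_S$, $H(A|W)$, $H(S|W)+I(A;V|S,W)$, and the payoff. It follows that the set of pairs $(R,P)$ described in the theorem is closed.

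For the converse, take the variables of Proposition \ref{proposition outer}(a). Since $A$ is a function of $(U,W)$, inequality (\ref{eq converse two}) gives $R\ge H(A|W)$, and (\ref{eq main one}) gives
\begin{align*}
R&\ge I(A,W;S)+H(A|S,V,W)\\
&=H(A|W)+I(W;S)-I(A;V|S,W).
\end{align*}
Together these are (\ref{eq pure}), and closedness extends the conclusion to achievable pairs. The same argument with Proposition \ref{proposition outer}(b) and $\epsilon\to0$ proves (i).

For the converse in (ii), run a given protocol as though Player B always played a fixed action $b_0$. The new protocol is autonomous. Any expected payoff that it yields in iteration $t$ is also yielded by the original protocol, against an opponent who plays $b_0$ before iteration $t$. So the guarantee is preserved, and the converse above applies. For achievability, the helper applies a common uniform cyclic shift to the positions within the blocks and sends the shift with $\lceil\log n\rceil$ bits. The payoff estimate in the proof of Theorem \ref{theorem main} does not depend on the order of play within a block. Each iteration therefore earns the expected block average of $\phi$, up to $O(\epsilon_n)$.

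For (iii), $A^n$ is a function of $M$, so $nR\ge H(A^n)$. With $W=(T,W'_T)$, identity (\ref{eq telescope}) gives $R\ge I(W;S)+H(A|W)$. Player B knows $(S,W)$ and does not influence $A^n$, so $P\le\pay{S,W}$. Closedness and achievability follow as before, with $V$ constant.
\end{IEEEproof}

The criterion in (ii) is the symbol-wise one of \cite{Schieler2014}. Part (iii) says that, for pure open-loop protocols, nothing is gained beyond two layers.

Proposition \ref{proposition outer} also completes the two examples. In $G_k$, take arbitrary protocols whose rates tend to $R$ and whose guarantees tend to $\Pmax$. Part (b) gives variables with $\pay{S,V,W}\to\Pmax$ and
\begin{align}
R+o(1)&\ge[\,I(U,W;S)-H(A|U,W)\,]\nonumber\\
&\quad+H(A|S,V,W).
\label{eq rewritten}
\end{align}
Given $(U,W)$, the state and the action are independent. By Lemma \ref{lemma compact} and (\ref{eq product one}), the bracket is at least $k+1-o(1)$. Every optimal mixed action has entropy at least $\log k$, so the same lemma makes the last term at least $\log k-o(1)$. Hence
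\[
R^*(\Pmax)=k+1+\log k\quad\text{in }G_k,
\]
and Theorem \ref{theorem main} is exact there over all protocols.

In the erasure game, replace $-\infty$ by a finite penalty $-K$. For autonomous protocols, the value tends to the formula of Theorem \ref{theorem erasure} as $K\to\infty$. Achievability is unchanged. For the converse, a nonnegative guarantee forces $\Pr(A=1-S)\le3/K$, and part (a) gives (\ref{eq rewritten}). By Lemma \ref{lemma compact}, the bracket is at least $-o(1)$. By the same lemma and (\ref{eq tent}), the payoff is at most $c\,H(A|S,V,W)+o(1)$. We have not proved this limit for protocols that react to Player B, since the argument of Section \ref{section erasure} needs the infinite penalty.

\section{Summary}

An opponent who knows the state sequence can predict part of any efficient description of it. That part need not be wasted. It can carry information about future states, which Player A reads once the current states are revealed. Theorem \ref{theorem main} builds this into a bound that contains the corresponding bound of \cite{Cuff2009}, improves its rate by an arbitrarily large factor in some games, and can need about half the rate of every open-loop protocol.

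The new bound is always within a factor of two of the optimal rate, and it is exact among pure autonomous protocols. Over all protocols, it is exact for the erasure game with infinite penalty and for the games $G_k$ at payoff $\Pmax$. We have not determined the unrestricted tradeoff for general games. Two terms stand in the way. The term $I(U;V|S,A,W)$ appears when Player A randomizes privately, and the term $I(B;V|U,W,S)$ appears when he learns from his opponent's play.

\end{document}
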